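\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\alg}{\texttt{Fair-ETC-TPZSG}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}_{\alpha}}
\newcommand{\V}{V^{\star}_{\mathcal F}}
\newcommand{\Reg}{R_T^{\mathrm{fair}}}
\newcommand{\tDelta}{\widetilde{\Delta}}

\title{A short proof of the regret bounds for fair\\ zero-sum games with bandit feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
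\maketitle

\begin{abstract}
We revisit Explore-Then-Commit in $m\times\ell$ zero-sum games with bandit feedback, where a fair strategy must give each row probability at least $\alpha/m$.
Akash and Gajane proved that its regret is $\widetilde O(T^{2/3})$ in general, and logarithmic when a single action dominates.
We give a short, self-contained proof of both theorems through one random variable: the range $W$ of the errors in the estimated payoff matrix.
The committed strategy loses at most $W$ per round, and in the dominant case it loses nothing if $W$ is below the gap.
One exponential moment of $W$ then gives the first theorem by Jensen's inequality and the second by Markov's.
The resulting bounds are slightly stronger than the original ones.
In particular, the general bound becomes $O(T^{2/3})$ with no logarithm of the horizon, and this order is exact for the algorithm.
\end{abstract}

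\section{Introduction}
\label{sec:intro}

In a two-player zero-sum game (TPZSG) with bandit feedback, a learner tries to secure the value of a matrix game while seeing one noisy entry per round \citep{odonoghue2021}.
The most basic method is Explore-Then-Commit (ETC): sample all entries equally often, solve the estimated game, and keep the solution.
\citet{yilmaz2025} studied it for games with a pure Nash equilibrium.

\citet{akash2026} added a fairness requirement, a lower bound on the probability of each row, which forces the learner to mix.
Their main theorem states that the ETC algorithm \alg\ has regret at most
\begin{equation}
\label{eq:original}
3(2\sigma^2m\ell T^2L)^{1/3}+m\ell+1,\qquad L=\log(2m\ell T),
\end{equation}
for noise level $\sigma$ and horizon $T\ge2\sigma^2m\ell L$.
Their proof passes to an auxiliary unconstrained game and transfers the estimation error to it.
It then builds a confidence event and accounts for the regret on and off that event.
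Their second theorem, a logarithmic bound under a single dominant action, further needs a quantitative stability lemma for optimal bases of linear programs (LPs).

\paragraph{Technical approach.}
Let $Z$ be the matrix of estimation errors.
The error in the payoff of any strategy, fair or not, is an average of entries of $Z$.
So estimation changes the difference between any two payoffs by at most $W=\max Z-\min Z$.
This holds for every outcome of the exploration, and regret is an expectation, so for the main theorem it is enough to bound $\E W$.
The tools are classical and are credited in Section~\ref{sec:related}; our contribution is to show that they suffice for both theorems at full strength.

\paragraph{Contributions.}
\begin{enumerate}
\item We prove \eqref{eq:original} with no analysis of an auxiliary game, no error-transfer lemma, and no tail bound or failure event (Theorem~\ref{thm:general}).
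The proof also removes the final $+1$ and allows $L$ to be lowered to $\log(m\ell)$.
\item We obtain the logarithmic bound from the same moment estimate, with no LP sensitivity analysis (Theorem~\ref{thm:instance}).
The condition number disappears and the constant improves.
\item We show by a $2\times2$ example that the short proof gives the algorithm's true order in $T$ (Example~\ref{ex:tight}).
\end{enumerate}

\section{Problem setup}
\label{sec:setup}

\subsection{The game and the feedback}

We use the model of \citet{akash2026}.
The unknown matrix $A$ has $m$ rows, $\ell$ columns and $N:=m\ell$ entries.
In round $t=1,\dots,T$, a row $i_t$ and a column $j_t$ are played, and the row player sees both, along with the reward $A(i_t,j_t)+\eta_t$.

\begin{assumption}[Payoffs and noise]
\label{ass:noise}
The entries of $A$ lie in $[0,1]$.
For some $\sigma>0$, every $t$ and every real $\lambda$,
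\[
\E\bigl[e^{\lambda\eta_t}\mid \text{earlier rounds},\,i_t,\,j_t\bigr]\le e^{\lambda^2\sigma^2/2}.
\]
\end{assumption}

This is the usual meaning of conditionally $\sigma$-sub-Gaussian noise, and it includes independent $\sigma$-sub-Gaussian draws.

\subsection{Fair strategies and fair regret}

Write $\Delta_m$ for the probability simplex, $e_i$ for the standard basis vectors and $\mathbf 1$ for the all-ones vector.

\begin{definition}[Fair strategies]
Given $\alpha\in[0,1]$, let $\F:=\{p\in\Delta_m:\min_ip_i\ge\alpha/m\}$.
\end{definition}

As in \citet{akash2026}, the fair strategies are the mixtures of $v_i:=(\alpha/m)\mathbf 1+(1-\alpha)e_i$, $1\le i\le m$.
Indeed, each $v_i$ is fair, and for $\alpha<1$ a fair $p$ is the mixture with weights $(p_i-\alpha/m)/(1-\alpha)$.
For $\alpha=1$, only the uniform strategy is fair.

\begin{definition}[Fair value and fair regret]
For an $m\times\ell$ matrix $B$, let $f_B(p):=\min_jp^\top Be_j$ be the payoff that $p$ guarantees.
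Fix a maximizer $p^\star$ of $f_A$ on $\F$, and set
\[
\V:=f_A(p^\star),\qquad \Reg:=T\,\V-\E\sum_{t=1}^TA(i_t,j_t).
\]
\end{definition}

\section{Regret of \alg}
\label{sec:regret}

\begin{algorithm}[ht]
\caption{\alg\ \citep{akash2026}, with exploration length $\tau\ge1$}
\label{alg:etc}
\begin{algorithmic}[1]
\STATE \textbf{Explore:} following a fixed schedule, the two players sample each entry $\tau$ times. Let $\hat A$ be the matrix of sample means.
\STATE \textbf{Commit:} choose a maximizer $\hat p$ of $f_{\hat A}$ on $\F$. In each remaining round, draw $i_t\sim\hat p$, while the opponent plays a column $j$ minimizing $\hat p^\top Ae_j$.
\end{algorithmic}
\end{algorithm}

\citet{akash2026} describe the commit step as solving the game with entries $v_i^\top\hat Ae_j$ and playing the resulting mixture of the $v_i$.
This is the same rule, since those mixtures make up $\F$.
Ties may be broken arbitrarily.

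If $N\tau>T$, play ends during exploration and $\Reg\le T<N\tau$.
Both theorems below then hold trivially, so we assume $N\tau\le T$.
An exploration round costs at most $1$.
Given $\hat p$, a commit round has expected cost $D:=\V-f_A(\hat p)\in[0,1]$.
Hence
\begin{equation}
\label{eq:split}
\Reg\le N\tau+T\,\E D.
\end{equation}

\subsection{General regret bound}

\begin{theorem}[Regret in an arbitrary game]
\label{thm:general}
Let Assumption~\ref{ass:noise} hold, and let $L>0$ satisfy $L\ge\log(m\ell)$.
For every $\alpha\in[0,1]$ and $T\ge1$, Algorithm~\ref{alg:etc} with $\tau=\lceil x\rceil$, where $x:=(T\sigma\sqrt{2L}/(m\ell))^{2/3}$, satisfies
\[
\Reg\le3(2\sigma^2m\ell T^2L)^{1/3}+m\ell .
\]
\end{theorem}

\begin{proof}
Let $Z:=\hat A-A$, and let $W:=\max Z-\min Z$ be the range of its entries.

\emph{Step 1 (The loss is at most the range).}
For any $p\in\Delta_m$ and any $j$, the error $p^\top Ze_j$ is an average of entries of $Z$, so it lies in $[\min Z,\max Z]$.
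Together with the choice of $\hat p$, this gives
\[
\V+\min Z\;\le\;f_{\hat A}(p^\star)\;\le\;f_{\hat A}(\hat p)\;\le\;f_A(\hat p)+\max Z.
\]
Thus $D\le W$.

\emph{Step 2 (The mean of the range).}
The range is the largest of the $N^2$ differences $Z_a-Z_b$, where $a$ and $b$ index entries.
Such a difference is zero if $a=b$.
Otherwise it is a sum of terms $\pm\eta_t/\tau$ over $2\tau$ fixed rounds.
Applying Assumption~\ref{ass:noise} to these rounds from last to first, we get, for $\lambda>0$,
\begin{equation}
\label{eq:moment}
\E e^{\lambda W}\le\sum_{a,b}\E e^{\lambda(Z_a-Z_b)}\le N^2e^{\lambda^2\sigma^2/\tau}.
\end{equation}
At $\lambda=\sqrt{2Lx}/\sigma$ the right side is at most $e^{4L}$, since $N\le e^L$ and $x\le\tau$.
By Jensen's inequality and the definition of $x$,
\[
\E W\le4L/\lambda=2\sigma\sqrt{2L/x}=2Nx/T.
\]
Now \eqref{eq:split} gives $\Reg\le N(x+1)+2Nx$, which is the claim because $Nx=(2\sigma^2NT^2L)^{1/3}$.
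\end{proof}

\begin{remark}[The original statement]
\label{rem:original}
Taking $L=\log(2m\ell T)$ gives exactly the exploration length of \citet[Theorem~1]{akash2026}, and their bound \eqref{eq:original} without its last term.
Their $\log T$ comes from making the failure probability $1/T$.
Here there is no failure event, so for $m\ell\ge2$ we may instead take $L=\log(m\ell)$, which does not depend on the horizon.
\end{remark}

\begin{remark}[Other constraints]
\label{rem:constraints}
The proof applies unchanged if $\F$ is replaced by any nonempty compact subset of $\Delta_m$.
It also applies if the opponent is confined during the commit phase to a nonempty compact set $Q\subseteq\Delta_\ell$, with $f_B(p):=\min_{q\in Q}p^\top Bq$, because $p^\top Zq$ is still an average of entries of $Z$.
This covers fairness constraints on both players.
\end{remark}

\subsection{Instance-dependent bound under a dominant action}

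\begin{assumption}[Dominant action with gap $\delta$]
\label{ass:gap}
There are a row $i^\star$, a column $j^\star$ and a number $\delta>0$ such that, for $B=A$, all the differences
\begin{equation}
\label{eq:gaps}
v_{i^\star}^\top Be_{j^\star}-v_i^\top Be_{j^\star}\quad(i\ne i^\star),
\qquad
v_{i^\star}^\top Be_j-v_{i^\star}^\top Be_{j^\star}\quad(j\ne j^\star)
\end{equation}
are at least $\delta$.
\end{assumption}

\begin{theorem}[Logarithmic regret]
\label{thm:instance}
Under Assumptions~\ref{ass:noise} and~\ref{ass:gap}, Algorithm~\ref{alg:etc} with any $\tau\ge4\sigma^2\log(N^2T)/\delta^2$ satisfies $\Reg\le N\tau+1$.
\end{theorem}

\begin{proof}
If the differences \eqref{eq:gaps} are positive for a matrix $B$, then $v_{i^\star}$ is the only maximizer of $f_B$ on $\F$.
Indeed, any other mixture $p$ of the $v_i$ has
\[
f_B(p)\le p^\top Be_{j^\star}<v_{i^\star}^\top Be_{j^\star}=f_B(v_{i^\star}).
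\]
By the averaging observation in Step~1, replacing $A$ by $\hat A$ changes each difference by at most $W$.
So $W<\delta$ implies $\hat p=v_{i^\star}=p^\star$, and then $D=0$.
Markov's inequality and \eqref{eq:moment}, with $\lambda=\tau\delta/(2\sigma^2)$, give
\[
\E D\le\Prob(W\ge\delta)\le N^2e^{-\tau\delta^2/(4\sigma^2)}\le1/T.
\]
Substitute this in \eqref{eq:split}.
\end{proof}

The original version is phrased in terms of an LP margin $\tDelta(\alpha)$ and a condition number $\kappa(\alpha)$.
It follows by unpacking their definitions.

\begin{corollary}[The original instance-dependent bound]
\label{cor:original}
Under the hypotheses of \citet[Theorem~2]{akash2026}, let $y:=200\sigma^2\kappa(\alpha)^2\log(2m\ell T)/\tDelta(\alpha)^2$.
Then $\tau=\lceil y\rceil$ gives $\Reg\le m\ell y+m\ell+1$.
\end{corollary}

\begin{proof}
The hypotheses are that the LP of the game $(v_i^\top Ae_j)_{i,j}$ has a non-degenerate, strictly complementary optimum with one active row $i^\star$.
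Non-degeneracy leaves exactly one tight column $j^\star$.
The slacks of the other rows and columns are then the differences \eqref{eq:gaps}, and strict complementarity makes them positive.
By definition, $\tDelta(\alpha)$ is the minimum of these slacks and $1$, so Assumption~\ref{ass:gap} holds with $\delta=\tDelta(\alpha)$.
Also by definition, $\kappa(\alpha)$ is the largest absolute row sum of $M^{-1}$, where $M=\bigl(\begin{smallmatrix}1&0\\ \V&-1\end{smallmatrix}\bigr)$.
Since $M^{-1}=M$, we have $\kappa(\alpha)\ge1$.
Finally $4\log(N^2T)\le8\log(2NT)$, so Theorem~\ref{thm:instance} applies, even with $8$ in place of $200\kappa(\alpha)^2$.
\end{proof}

\subsection{Why the rate cannot be improved for this algorithm}

\citet{akash2026} suggest that $T^{2/3}$ is unavoidable for ETC methods.
The following example, which is not needed for the proofs above, confirms this for Algorithm~\ref{alg:etc}.

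\begin{example}[A matching lower bound]
\label{ex:tight}
Let $A=\bigl(\begin{smallmatrix}1&1/2\\0&1\end{smallmatrix}\bigr)$ with independent Bernoulli rewards, and let $\alpha\le1/2$.
We show that $\Reg\ge T^{2/3}/48$ for every $\tau$ with $4\tau\le T$.

The strategy $(u,1-u)$ guarantees $\min(u,1-u/2)$.
So $\V=2/3$ and $D\ge|\hat p_1-2/3|/2$, and exploration costs $\tau(8/3-5/2)=\tau/6$.
Only one estimate is random, namely $\hat A(1,2)=1/2+z$ with $|z|\le1/2$.
Solving the estimated game gives $\hat p_1=\min\{2/(3-2z),\,1-\alpha/2\}$.
The first candidate is at distance at least $|z|/3$ from $2/3$, and the second at distance at least $1/12\ge|z|/6$.
Hence $D\ge|z|/12$.

Since $\E z^2=1/(4\tau)$ and $\E z^4\le3/(16\tau^2)$, H\"older's inequality yields $\E|z|\ge(\E z^2)^{3/2}(\E z^4)^{-1/2}\ge1/(4\sqrt\tau)$.
Therefore
\[
\Reg\ge\frac{\tau}{6}+\frac{T-4\tau}{48\sqrt\tau}.
\]
If $\tau\ge T^{2/3}/8$, the first term is at least $T^{2/3}/48$.
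Otherwise $T-4\tau\ge T/2$ and $\sqrt\tau\le T^{1/3}/2$, so the second term is at least $T^{2/3}/48$.
\end{example}

\section{Related work}
\label{sec:related}

\paragraph{Fairness in bandits and games.}
The model, the algorithm and the original forms of both theorems are due to \citet{akash2026}, and we know of no other proof of these theorems in the literature.
Their basis-stability lemma also concerns equilibria with several active rows.
We do not reprove it, as neither theorem needs it.
For single-player bandits, minimum-play requirements were studied earlier by \citet{patil2021}.

\paragraph{Solving an estimated game.}
It is well known that an entrywise error of $\varepsilon$ costs at most $2\varepsilon$ when one plays an equilibrium of the estimated game \citep{tuyls2018,areyan2019}.
\citet[Lemma~1]{maiti2023} state the resulting high-probability guarantee for uniform sampling.
\citet{akash2026} use the same comparison in their auxiliary game, on their confidence event.
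Step~1 is this standard comparison, made on the original matrix and with the realized range in place of $2\varepsilon$.

\paragraph{Bounds in expectation.}
Step~2 is the textbook argument for the expected maximum of sub-Gaussian variables \citep[Section~2.5]{boucheron2013}.
For ordinary bandits, which are the case $\ell=1$ and $\alpha=0$, \citet{bubeck2011} already bound the expected loss after uniform exploration by $O(\sqrt{\log(m)/\tau})$.
The balance between the two terms of \eqref{eq:split} is the usual one for ETC \citep[Chapter~6]{lattimore2020}.

\paragraph{Learning in zero-sum games.}
\citet{yilmaz2025} control ETC through the probability of misidentifying a pure equilibrium.
Theorem~\ref{thm:instance} follows that idea, with the $v_i$ in the role of pure actions.
In unconstrained games, adaptive algorithms do better than ETC: \citet{odonoghue2021} obtain $\widetilde O(\sqrt T)$ regret by optimism, and \citet{zhang2026} studies polylogarithmic Nash regret.
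Those results concern other algorithms and do not bound the regret of \alg.

\section{Conclusion and future directions}
\label{sec:conclusion}

Both regret theorems for \alg\ follow from the fact that estimation moves a payoff difference by at most $W$, together with the moment bound \eqref{eq:moment}.
The general bound does not use the form of the fairness constraint at all.

The argument does use the exploration protocol, in which the opponent cooperates and the fairness floor is imposed only after commitment.
It would be useful to have an equally short analysis of an algorithm that is fair in every round and faces an adversary from the start.

\end{document}
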